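\documentclass[onecolumn,journal,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\F}{\mathsf{F}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cm}{C_{\mathrm{main}}}
\newcommand{\mk}{\leftrightarrow}

\title{The Exact Secrecy Potential of Fully Tapped and of Full-Rank Reversely Degraded Broadcast Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Secret Key Establishment (SKE) over a pair of Discrete Memoryless Broadcast Channels (DMBCs), Ahmadi and Safavi-Naini say that a DMBC has secrecy potential if turning it into a noiseless channel is not optimal. We ask how large this potential is. Define the \emph{value} of a backward DMBC as the least rate of a noiseless public link that can replace it, without loss of key rate, next to every forward DMBC. We determine the value of every finite DMBC that is physically degraded in favor of the eavesdropper, provided that either she sees the input itself or the degrading channel has linearly independent rows. The value is the capacity of the \emph{eavesdropper's} channel, after merging those of her outputs that the degrading channel treats alike. In particular, a fully tapped channel with $m$ distinct rows has value $\log m$, however noisy it is. We also characterize secrecy potential for all DMBCs with independent channels and positive main capacity. The forward DMBCs that approach the value are built for the purpose and have very small key rates. The proof uses a four-round protocol and a converse, based on reverse hypercontractivity, that holds for any number of rounds.
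\end{abstract}

\section{Introduction}
Two parties, Alice and Bob, wish to agree on a key that is hidden from a passive eavesdropper, Eve. Wyner \cite{Wy75} and Csisz\'ar and K\"orner \cite{Cs78} showed how to obtain secrecy from a Discrete Memoryless Broadcast Channel (DMBC) on which the legitimate receiver has an advantage. Maurer \cite{Ma93} and Ahlswede and Csisz\'ar \cite{Ah93} showed that noiseless public discussion can make Secret Key Establishment (SKE) possible without such an advantage. Discussion of limited rate was studied by Csisz\'ar and Narayan \cite{Cs00} for one message, and by Liu, Cuff, and Verd\'u \cite{Li17} for several.

A real discussion link is noisy, and the usual remedy is to code it into a noiseless one. Khisti et al.\ \cite{Kh08} and Prabhakaran et al.\ \cite{Pr08} studied one-way SKE from correlated sources over a noisy DMBC. For degraded sources, a DMBC that is degraded in favor of Eve enters the capacity formula only through the capacity of its legitimate receiver \cite[Theorem 3]{Pr08}. There the usual remedy is optimal.

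Ahmadi and Safavi-Naini \cite{Ah10} introduced the \emph{2DMBC} setup, which allows interaction and provides nothing but one DMBC in each direction. They gave bounds on its secret-key capacity and determined the capacity when both DMBCs are physically degraded. Upper bounds for more general networks were later given by Gohari and Kramer \cite{Go20}. In \cite{Ah10b}, a DMBC is said to have \emph{secrecy potential} if realizing a noiseless channel from it is not optimal. The term is used there in connection with a two-round lower bound, and it is associated with positive secrecy capacity.

\subsection{Our work}
We read this notion literally, allowing all protocols, and ask for a quantitative version: \emph{how fast must a noiseless public link be in order to replace a given backward DMBC, whatever the forward DMBC is?} We call this rate the \emph{value} of the DMBC. Our main case is a \emph{reversely degraded} DMBC, in which Alice receives a noisy version of what Eve receives. Such a DMBC yields no key by itself, even with free public discussion. The one-way results suggest that its value is Alice's capacity.

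1) We prove that the value is instead Eve's capacity, after merging her equivalent outputs, under either of two hypotheses. The first covers every channel whose input Eve sees. The second requires the degrading channel to have linearly independent rows. For example, suppose that Eve hears Bob through a binary symmetric channel with crossover probability $p_E$, and that Alice hears Eve's output through another one with crossover probability below $1/2$. The value is $1-h_2(p_E)$ bits, regardless of the second crossover probability. The theorem also gives the exact worst-case loss from coding the link at Alice's capacity.

2) We determine which DMBCs with independent channels and positive main capacity have secrecy potential. All of them do, except those that are already noiseless and public, up to duplicated inputs and irrelevant output noise.

3) We bound the key obtainable per unit of noiseless public feedback, for any number of rounds, when the forward DMBC has independent channels and is stochastically degraded in favor of Eve.

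The gain in 1) comes from the privacy of Alice's noise. On rare noise realizations, Alice can read a chosen part of a transmission whose rate is far above her capacity. Eve cannot check a claim that such a realization occurred. We build a forward DMBC that converts this ambiguity into key. Its alphabets are very large and its key rate is very small, so the result describes the limits of separation and is not a practical scheme.

Several ingredients are borrowed. Public acceptance and rejection of blocks goes back to \cite{Ma93}, and our on-off analysis is in the spirit of capacity per unit cost \cite{Ve90}. The code in Lemma \ref{lem-code} uses jointly typical tuples as in Marton's coding \cite{Mar79}, and its property (i) is the blockwise density of G\"o\"os et al.\ \cite{Go16}. The channel simulation is that of \cite{Be02,Cu13}. Our converse compares the protocol with one in which the keys are conditionally independent, as in \cite{Ty15,Ha14}. Related bounds for distributed testing were obtained from reverse hypercontractivity in \cite{Sa18} and from transport inequalities in \cite{Had19}. A dichotomy similar to 2) is known for oblivious transfer \cite{Cr04}.

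\subsection{Notation}
All alphabets are finite. Logarithms are natural, $h$ is the binary entropy function, and $h_2$ is the same function in bits. We write $[q]=\{1,\dots,q\}$ and $[x]_+=\max\{x,0\}$. Markov chains are denoted by $\mk$, and relative entropy by $D(\cdot\|\cdot)$. A \emph{row} of a channel $T$ is one of its output distributions $T_a=T(\cdot|a)$. For a channel $G$ and a function $b$ of its output, $Gb(z)=\sum_yG(y|z)b(y)$.

\subsection{Paper organization}
The model and the known results that we use are in Section \ref{sec-model}. Our results are stated in Section \ref{sec-main} and proved in Section \ref{sec-proofs}. Section \ref{sec-conc} lists what remains open.

\section{Model, Definitions, and Existing Results}\label{sec-model}
A 2DMBC $(\F,\B)$ consists of a forward DMBC $\F=P_{Y_fZ_f|X_f}$ from Alice to Bob and Eve, and an independent backward DMBC $\B=P_{Y_bZ_b|X_b}$ from Bob to Alice and Eve. A protocol uses them $n_f$ and $n_b$ times, in an arbitrary order fixed in advance. Each input may depend on the sender's private randomness and past observations. At the end Bob outputs a key $S$ in a set $\mathcal S$ with $|\mathcal S|\ge2$, and Alice outputs $\hat S\in\mathcal S$.

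\begin{definition}\label{def-secure}
A protocol is \emph{$(R_{sk},\delta)$-secure} if
\[
\frac{\log|\mathcal S|}{n_f+n_b}>R_{sk}-\delta,\qquad \Pr(\hat S\ne S)<\delta,\qquad H(S|View_E)>(1-\delta)\log|\mathcal S|,
\]
where $View_E$ is everything Eve receives. The \emph{secret-key capacity} $C_{sk}(\F,\B)$ is the supremum of the rates $R_{sk}$ for which such protocols exist for all $\delta>0$. It is zero if no positive rate qualifies.
\end{definition}

This is the definition of \cite{Ah10,Ah10b} with $\log|\mathcal S|$ in place of $H(S)$. The change adds the usual requirement that the key be nearly uniform \cite{Ah93}, which is needed to apply Fano's inequality. By that inequality, it does not matter which party holds $S$.

The \emph{public pipe} $\N_R$, for $R>0$, delivers Bob's messages without error to both Alice and Eve. A message from a set of size $M$ counts as $(\log M)/R$ channel uses. Recounting the uses of one and the same protocol gives
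\begin{equation}\label{eq-scale}
C_{sk}(\F,\N_R)\le C_{sk}(\F,\N_{R'})\le\frac{R'}{R}\,C_{sk}(\F,\N_R)\qquad\text{for }R\le R'.
\end{equation}
Let $\Cm=\max_{P_{X_b}}I(X_b;Y_b)$ be the \emph{main capacity} of $\B$.

\begin{definition}
The \emph{value} of $\B$ is
\[
\mathrm{val}(\B)=\inf\{R>0:\ C_{sk}(\F,\B)\le C_{sk}(\F,\N_R)\text{ for every DMBC }\F\}.
\]
A DMBC $\B$ with $\Cm>0$ has \emph{secrecy potential} if $C_{sk}(\F,\B)>C_{sk}(\F,\N_{\Cm})$ for some $\F$.
\end{definition}

A DMBC $P_{YZ|X}$ is \emph{reversely degraded} if $P_{YZ|X}=P_{Z|X}P_{Y|Z}$, and \emph{fully tapped} if $Z=X$. It has \emph{independent channels} if $P_{YZ|X}=P_{Y|X}P_{Z|X}$. It is \emph{stochastically degraded in favor of Eve} if some channel $G$ satisfies
\begin{equation}\label{eq-sd}
P_{Y|X}(y|x)=\sum_zP_{Z|X}(z|x)\,G(y|z).
\end{equation}
A fully tapped DMBC has all of these properties. An \emph{sd-2DMBC} is a pair of DMBCs that have independent channels and are stochastically degraded, each in either direction. For such a pair, \cite{Ah10b} gives the lower bound $\max\{L'_A,L'_B\}$, where
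\begin{equation}\label{eq-LA}
L'_A=\sup\left\{\frac{n_fI(V_f;X_f|Z_f)+n_b[I(X_b;Y_b)-I(X_b;Z_b)]_+}{n_f+n_b}:\ n_fI(V_f;Y_f|X_f)<n_bI(X_b;Y_b)\right\}.
\end{equation}
The supremum is over $n_f$, $n_b$, the input distributions, and $V_f\mk Y_f\mk(X_f,Z_f)$. The quantity $L'_B$ is obtained by exchanging $f$ and $b$. Theorem 2 of \cite{Ah10b} identifies this bound as the capacity when one party may send only i.i.d.\ variables.

We use the following standard result on one-way key distillation.

\begin{fact}[\cite{Ah93,Cs00}]\label{fact}
Let Alice, Bob, and Eve observe i.i.d.\ copies of $O_A$, $O_B$, and $O_E$, and let $K\mk O_B\mk(O_A,O_E)$. One public message from Bob, of any rate above $I(K;O_B|O_A)$, yields a nearly uniform secret key of any rate below $I(K;O_A)-I(K;O_E)$ per copy. If $K$ is a function of $O_B$, these two quantities equal $H(K|O_A)$ and $H(K|O_E)-H(K|O_A)$.
\end{fact}

\section{Statement of Main Results}\label{sec-main}
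\subsection{The value of a reversely degraded DMBC}
Let $\B$ be reversely degraded, and discard any output of Eve that never occurs. Let $\bar Z_b$ be obtained from $Z_b$ by merging the symbols that have the same row in $P_{Y_b|Z_b}$. Then $(X_b,Z_b)\mk\bar Z_b\mk Y_b$. Define
\[
C^*=\max_{P_{X_b}}I(X_b;\bar Z_b),
\]
so that $C^*\ge\Cm$. We consider two hypotheses.
\begin{itemize}
\item[] (H1) $\bar Z_b$ is a function of $X_b$.
\item[] (H2) The rows of $P_{Y_b|\bar Z_b}$ are linearly independent (the \emph{full-rank} case).
\end{itemize}

\begin{theorem}\label{thm-main}
Let $\B$ be reversely degraded with $C^*>0$.
\begin{enumerate}[(a)]
\item Every forward DMBC $\F$ satisfies $C_{sk}(\F,\B)\le C_{sk}(\F,\N_{C^*})$.
\item Assume (H1) or (H2). For every $\epsilon>0$ there are a forward DMBC $\F$ and a number $\lambda>0$ such that
\[
C_{sk}(\F,\B)\ge(1-\epsilon)\lambda C^*\qquad\text{and}\qquad C_{sk}(\F,\N_R)\le\lambda R\quad\text{for all }R>0.
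\]
The DMBC $\F$ has independent channels and is stochastically degraded in favor of Eve. The lower bound is achieved in four rounds.
\end{enumerate}
Consequently, under (H1) or (H2), $\mathrm{val}(\B)=C^*$.
\end{theorem}

A fully tapped DMBC satisfies (H1). If $P_{Y_b|X_b}$ has $m\ge2$ distinct rows, its value is therefore $\log m$. At the other extreme, $Z_b=Y_b$ satisfies (H2) and gives the value $\Cm$. Cascades of two binary symmetric channels, or of two erasure channels, satisfy (H2) whenever $\Cm>0$. With Alice's channel fixed, the value of such a cascade \emph{increases} as Eve moves closer to Bob. Eve then knows more about the input, but less about Alice's noise.

Part (b) needs some hypothesis. Let $X_b$ be binary and let $Y_b$ be a uniform bit independent of it. Let $Z_b$ be an erasure if $X_b=0$, and equal to $Y_b$ if $X_b=1$. This DMBC is reversely degraded with $C^*=\log2$. Its value is zero, because Alice can generate $Y_b$ herself.

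\begin{corollary}\label{cor-ratio}
Let $\B$ be reversely degraded with $C^*>0$, and assume (H1) or (H2). Then $\Cm>0$ and
\[
\sup_{\F}\frac{C_{sk}(\F,\B)}{C_{sk}(\F,\N_{\Cm})}=\frac{C^*}{\Cm},
\]
where the supremum is over those $\F$ for which the denominator is positive. Moreover, $\B$ has secrecy potential if and only if $C^*>\Cm$.
\end{corollary}

\subsection{DMBCs with independent channels}
Let $\bar X_b$ denote the row of $P_{Y_b|X_b}$ selected by $X_b$, and let $m$ be the number of distinct rows. The next statement assumes no degradedness.

\begin{corollary}\label{cor-indep}
A DMBC $\B$ with independent channels and $\Cm>0$ has no secrecy potential if and only if each of $Y_b$ and $Z_b$ determines $\bar X_b$ with certainty.
\end{corollary}

\begin{corollary}\label{cor-iid}
For every fully tapped $\B$ with $m\ge2$ and every $\epsilon>0$, there is an sd-2DMBC $(\F,\B)$ of positive capacity with
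\[
C_{sk}(\F,\B)\ge(1-\epsilon)\,\frac{\log m}{\Cm}\,\max\{L'_A,L'_B\}.
\]
\end{corollary}

\subsection{An upper bound for public feedback}
The bound on $C_{sk}(\F,\N_R)$ in Theorem \ref{thm-main} comes from a single-letter criterion. Condition (\ref{eq-rhc}) below is a reverse hypercontractive inequality \cite{Mo13}, required separately for each input symbol.

\begin{theorem}\label{thm-conv}
Let $\F$ have independent channels and satisfy (\ref{eq-sd}) with a channel $G$. Let $\lambda>0$ and $p=1/(1+\lambda)$. Suppose that, for every input $x$ and every positive function $b$,
\begin{equation}\label{eq-rhc}
\E[\log Gb(Z_f)\,|\,X_f=x]\ \ge\ \frac1p\log\E[b(Y_f)^p\,|\,X_f=x].
\end{equation}
Then $C_{sk}(\F,\N_R)\le\lambda R$ for all $R>0$.
\end{theorem}

\section{Proofs}\label{sec-proofs}
\subsection{Proof of Theorem \ref{thm-main}(a), simulation by a pipe}
Bob will simulate $\bar Z_b$ in public, and Alice will add the remaining noise in private. We must check that the simulation tells Eve nothing beyond $\bar Z_b$, and that it needs no common randomness.

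Take an $(R_{sk},\delta)$-secure protocol for $(\F,\B)$, with $0<\delta<\min\{R_{sk},1/2\}$. It stays secure if Eve receives only $\bar Z_b$ in place of $Z_b$. Let $P^*$ be the capacity-achieving output distribution of $P_{\bar Z_b|X_b}$, so that $D(P_{\bar Z_b|X_b=x}\|P^*)\le C^*$ for all $x$.

Run $k$ copies of the protocol in lockstep. At each of the $n_b$ backward steps, draw a fresh public list of $M=\lceil e^{k(C^*+\delta)}\rceil$ independent words $z(1),\dots,z(M)$ from $(P^*)^k$. If Bob's inputs at this step are $x^k$, he computes
\[
r_i=P^k_{\bar Z_b|X_b}(z(i)|x^k)\big/(P^*)^k(z(i)).
\]
He sends over the pipe an index $i$ chosen with probability proportional to $r_i$, or any index if all $r_i$ vanish. Alice passes $z(i)$ through $P^k_{Y_b|\bar Z_b}$, using private randomness.

Compare this with an ideal step in which $i$ is uniform, $z(i)$ is the true channel output for $x^k$, and the other words are independent with law $(P^*)^k$. The $\ell_1$ distance between the two laws of the list and the index is $\E|M^{-1}\sum_ir_i-1|$. Truncate each $r_i$ at $e^{k(C^*+\delta/2)}$ and bound the variance of the truncated sum. The distance is then at most
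\[
e^{-k\delta/4}+2\,\E\big[r_1\mathbf 1\{\log r_1>k(C^*+\delta/2)\}\big].
\]
The last expectation is a tail probability, under the true channel, of a sum of $k$ bounded independent terms with means at most $C^*$. Hence the distance tends to zero as $k\to\infty$, uniformly in $x^k$.

If all steps are ideal, the $k$ copies are independent runs of the original protocol, and the lists and indices are a randomized function of Eve's original view. Put $\tau=h(\delta)+2\delta\log|\mathcal S|$, which exceeds $H(S|\hat S)$ by Fano's inequality. Bob finally sends a Slepian--Wolf index of $S^k$ of length at most $k\tau$. Alice recovers $S^k$ with error probability $o(1)$, and
\[
k\log|\mathcal S|-H(S^k|View_E,\text{lists})\le k(\delta\log|\mathcal S|+\tau)\le 2k\tau .
\]
Returning to the real steps changes the joint law by $o(1)$ in total variation. This changes the error probability by $o(1)$ and the left side by $o(k)$. Both quantities are averages, over the lists, of nonnegative numbers. By Markov's inequality we can fix the lists so that each is at most three times its average.

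We now have a protocol for $(\F,\N_{C^*})$ with key set $\mathcal S^k$. For large $k$ it makes at most $n_f+(n_b(C^*+2\delta)+\tau)/C^*$ uses per copy. Since $|\mathcal S|\ge2$, the ratio $\tau/\log|\mathcal S|$ tends to zero with $\delta$. The new protocol is therefore $(R_{sk},\delta')$-secure, where $\delta'\to0$ as $\delta\to0$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm-main}(b), the construction}
Fix $\epsilon\in(0,1)$. Note that $\Cm>0$. Indeed, two inputs give different laws of $\bar Z_b$, and under either hypothesis they then give different laws of $Y_b$.

We first turn $\B$ into a nearly fully tapped channel with about $e^{kC^*}$ inputs per $k$ uses. Next we build a code for this channel, and from the code the forward DMBC. We then analyze a protocol over $\B$, and finally bound all protocols over a pipe.

\medskip
\noindent\textbf{Emulation.}
An \emph{emulation} of length $k$ consists of an encoder $[q]\to\mathcal X_b^k$, a function $J=J(Z_b^k)\in[q]$, a channel $T$ with input set $[q]$, and a randomized map by which Alice turns $Y_b^k$ into a symbol $V$. We require that the conditional law of $V$ given $(X_b^k,Z_b^k)$ be $T_J$.

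Let the encoder input $A$ be uniform on $[q]$. Let $W_1,W_2,\dots$ be auxiliary variables that, given $(A,J)$, are independent with law $T_A$. Define
\[
\iota(t)=I(A;W_1,\dots,W_t),\qquad \Delta=\E\,D(T_A\|T_J).
\]

\begin{lemma}\label{lem-emul}
Under (H1) or (H2), there are an emulation and an integer $d\ge1$ such that
\[
g:=\iota(d)-d\Delta>(1-\epsilon)kC^*.
\]
\end{lemma}
\begin{IEEEproof}
Under (H1), $C^*=\log q$, where $q$ is the number of values of $\bar Z_b$. Take $k=1$ and one input for each value. Put $J=\bar Z_b=A$, $V=Y_b$, and $T=P_{Y_b|\bar Z_b}$. Then $\Delta=0$. The rows of $T$ are distinct, so $\iota(d)\to\log q$ as $d\to\infty$.

Under (H2), take a code of length $k$ for the channel $P_{\bar Z_b|X_b}$ with $q$ messages, where $\log q\ge(1-\epsilon/2)kC^*$. Let $J$ be the decoded message. We may assume that $p_e=\Pr(J\ne A)$ tends to zero as $k\to\infty$. The rows of $P^k_{Y_b|\bar Z_b}$ are linearly independent, being tensor products of independent rows. Hence there are real functions $\phi_a$, $a\in[q]$, with
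\[
\E[\phi_a(Y_b^k)\,|\,\bar Z_b^k]=\mathbf 1\{J=a\}.
\]
Choose $\theta\in(0,1/2]$ such that $\theta\sum_a|\phi_a|\le1$ everywhere. Alice outputs $v\in\{\pm1\}^q$ with probability $2^{-q}(1+\theta\sum_a\phi_a(Y_b^k)v_a)$. This is an emulation with
\[
T(v|a)=2^{-q}(1+\theta v_a).
\]
Bounding relative entropy by the $\chi^2$-divergence gives $D(T_a\|T_{a'})\le2\theta^2/(1-\theta)\le4\theta^2$. Thus $\Delta\le4\theta^2p_e$.

Take $d=\lceil16\theta^{-2}\log q\rceil$. Under $T_a$, coordinate $a$ has mean $\theta$ and the other coordinates have mean zero. Compare the empirical mean of each coordinate of $W_1,\dots,W_d$ with $\theta/2$. By Hoeffding's inequality, this identifies $A$ with error probability at most $qe^{-d\theta^2/8}\le1/q$. Fano's inequality gives $\iota(d)\ge\log q-2$. Therefore
\[
g\ge\log q-2-p_e(64\log q+1).
\]
This bound does not involve $\theta$, and it exceeds $(1-\epsilon)kC^*$ for large $k$.
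\end{IEEEproof}

Fix this emulation and $d$. Also fix numbers $g''<g'<g$ with $g''>(1-\epsilon)kC^*$. From now on, $o(1)$ refers to the limit $n\to\infty$.

\medskip
\noindent\textbf{The code.}
Let $P_W$ be the law of $W_1$. We may assume that it has full support. For $a^n\in[q]^n$ put
\[
r(a^n,v)=T^n(v|a^n)/P_W^n(v).
\]
For each $a^n$, this function of $v$ has mean one under $P_W^n$. Set $\beta=(g-g')/(d(3d+4))$.

\begin{lemma}\label{lem-code}
For all large $n$ there are an integer $L$, words $v_{s,i}$ of length $n$ for $s\in[d]$ and $i\in[L]$, and a distribution $\mu$ on tuples $\xi=(a^n,i_1,\dots,i_d)\in[q]^n\times[L]^d$, with the following properties. Draw $\xi$ from $\mu$, and obtain $J^n$ by passing $a^n$ through $P^n_{J|A}$. Then:
\begin{enumerate}[(i)]
\item for every $\Gamma\subseteq[d]$, each value of $(i_s)_{s\in\Gamma}$ has probability at most $e^{-ng'|\Gamma|/d}$;
\item with probability $1-o(1)$, $r(J^n,v_{s,i_s})\ge Le^{2n\beta}$ for all $s$;
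\item $\E\sum_s\sum_{i\ne i_s}r(J^n,v_{s,i})\le8dL$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The increments $\iota(t+1)-\iota(t)=H(W_{t+1}|W_1,\dots,W_t)-H(W_1|A)$ are nonincreasing, and $\iota(0)=0$. Hence
\begin{equation}\label{eq-concave}
\iota(t)-t\Delta\ge tg/d\qquad(0\le t\le d).
\end{equation}
Let $L=\lceil e^{n(\iota(1)-\Delta-3\beta)}\rceil$. The exponent is positive by (\ref{eq-concave}).

Consider the following experiment. Choose $\xi$ uniformly. Independently for each $s$, draw the \emph{planted} word $v_{s,i_s}$ from $T^n(\cdot|a^n)$. Draw all other words independently from $P_W^n$, and draw $J^n$ from $P^n_{J|A}(\cdot|a^n)$. Call the collection of words $\mathcal C$.

By the law of large numbers, $\frac1n\log r(J^n,v_{s,i_s})$ converges in probability to
\[
\E\log\frac{T(W_1|J)}{P_W(W_1)}=\iota(1)-\Delta .
\]
So the event in (ii) has probability $1-o(1)$ in this experiment. The sum in (iii) has mean $d(L-1)$.

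To obtain (i), we bound the posterior of the indices given $\mathcal C$. For $\Gamma\subseteq[d]$ and $\mathbf i'\in[L]^d$, let
\[
\rho_\Gamma(\mathbf i')=q^{-n}\sum_{\tilde a^n}\ \prod_{s\in\Gamma}r(\tilde a^n,v_{s,i'_s}),\qquad \zeta=L^{-d}\sum_{\mathbf i'}\rho_{[d]}(\mathbf i').
\]
Here $\zeta$ is the likelihood ratio of $\mathcal C$ with respect to a codebook with no planted words. Hence $\Pr(\zeta<e^{-n\beta})\le e^{-n\beta}$. Write $\mathbf i=(i_1,\dots,i_d)$ for the true indices, and let $\Gamma$ be nonempty. The posterior probability, given $\mathcal C$, of the true value of $(i_s)_{s\in\Gamma}$ is $\Sigma_\Gamma/\zeta$, where
\[
\Sigma_\Gamma=L^{-d}\sum_{\mathbf i':\ i'_s=i_s\text{ for }s\in\Gamma}\rho_{[d]}(\mathbf i').
\]
Group the terms according to the set $\Gamma'\supseteq\Gamma$ on which $\mathbf i'$ agrees with $\mathbf i$. Averaging over the unplanted words replaces each factor outside $\Gamma'$ by one, so
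\[
\E[\Sigma_\Gamma\,|\,\xi,\text{ planted words}]\le\sum_{\Gamma'\supseteq\Gamma}L^{-|\Gamma'|}\rho_{\Gamma'}(\mathbf i).
\]
The number $\rho_{\Gamma'}(\mathbf i)$ is the joint probability of $t=|\Gamma'|$ planted words divided by the product of their marginal probabilities. Thus $\frac1n\log\rho_{\Gamma'}(\mathbf i)$ converges in probability to $tH(W_1)-H(W_1,\dots,W_t)=t\iota(1)-\iota(t)$. By (\ref{eq-concave}), with probability $1-o(1)$,
\[
L^{-t}\rho_{\Gamma'}(\mathbf i)\le e^{-n(\iota(t)-t\Delta-(3t+1)\beta)}\le e^{-n(g|\Gamma|/d-(3d+1)\beta)}.
\]
Markov's inequality for $\Sigma_\Gamma$ and the lower bound on $\zeta$ each cost a factor $e^{n\beta}$. So, with probability $1-o(1)$, every nonempty $\Gamma$ satisfies
\begin{equation}\label{eq-post}
\Sigma_\Gamma/\zeta\le2^de^{-n(g|\Gamma|/d-(3d+3)\beta)}\le\tfrac12e^{-ng'|\Gamma|/d}.
\end{equation}
The last step holds for large $n$ by the choice of $\beta$. Call this event $\mathcal G$. It depends only on $\mathcal C$ and $\mathbf i$.

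Consider three functions of $\mathcal C$: the conditional probability that $\mathcal G$ fails, the conditional probability that the event in (ii) fails, and the conditional mean of the sum in (iii). By Markov's inequality, some $\mathcal C$ makes each of them at most four times its average. Fix this $\mathcal C$. Then $\Pr(\mathcal G|\mathcal C)\ge1/2$ for large $n$. Let $\mu$ be the law of $\xi$ given $\mathcal C$ and $\mathcal G$. Conditioning on $\mathcal G$ at most doubles probabilities and means, and it leaves the channel from $a^n$ to $J^n$ unchanged. This gives (ii) and (iii). Every tuple in the support of $\mu$ satisfies (\ref{eq-post}), which gives (i).
\end{IEEEproof}

\medskip
\noindent\textbf{The forward DMBC.}
A \emph{question} is a pair $(s,f)$, where $s\in[d]$ and $f:[L]\to\{\pm1\}$. Let $\eta\in(0,1)$ be a parameter, to be chosen after $n$. The input of $\F$ is a pair $(x,c)$. Here $x$ is a question or the idle symbol $\varnothing$, and $c$ is a bit. Bob and Eve both receive $c$. Their other outputs are generated independently, as follows.
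\begin{itemize}
\item Bob receives $\xi=(a^n,i_1,\dots,i_d)$ drawn from $\mu$, and a sign $\ell\in\{\pm1\}$. Given $\xi$, the sign has mean $f(i_s)/2$ if $x=(s,f)$, and mean zero if $x=\varnothing$.
\item Eve receives $z=x$ if $x$ is a question. If $x=\varnothing$, she receives $z=\varnothing$ with probability $1-\eta$, and a uniformly random question with probability $\eta$.
\end{itemize}
For Bob, a uniformly random question has the same effect as $\varnothing$, since $f(i_s)$ averages to zero. Hence (\ref{eq-sd}) holds with $G=P_{Y_f|X_f}$. So $\F$ has the two structural properties stated in the theorem.

\medskip
\noindent\textbf{The protocol.}
Put
\[
\sigma=\frac1L\min_{s,i}P_W^n(v_{s,i}),\qquad\pi=\frac{\eta}{\sigma Le^{n\beta}},
\]
and take $\eta$ so small that $\pi\le1/n$. The first three rounds are run on many independent blocks in parallel. We describe them for one block.

\emph{Round 1.} With probability $\pi$, Alice is \emph{active} and sends a uniformly random question $(s,f)$. Otherwise she is \emph{idle} and sends $\varnothing$. The bit in this input is $0$.

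\emph{Round 2.} Bob receives $(\xi,\ell)$. He sends $a^n$ by using the emulation $n$ times, and Alice obtains $V^n$.

\emph{Round 3.} An idle Alice sets $c=1$. An active Alice selects the index $\hat\imath=i$ with probability $\sigma\mathbf 1\{V^n=v_{s,i}\}/P_W^n(v_{s,i})$, for $i\in[L]$. These probabilities sum to at most one. She sets $c=1$ if she has selected an index, and $c=0$ otherwise. In either case Alice sends $(\varnothing,c)$. The outputs of this channel use, other than $c$, are independent of everything else and are ignored. Bob sets $K=c\ell$.

\emph{Round 4.} Bob applies Fact \ref{fact} to the values of $K$ in all blocks. He sends the resulting message over $\B$ with a channel code.

Let $O_A$ be Alice's view of one block after Round 3. She knows $c$, so $H(K|O_A)\le\log2<1$. Round 4 therefore needs at most $1/\Cm$ uses per block, and Eve's output in that round is a randomized function of the message. The total number of uses per block is at most $kn+2+1/\Cm$.

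\medskip
\noindent\textbf{Rate analysis.}
We give $\xi$ to Eve as well, so that her view is $O_E=(z,\xi,Z_b^{kn},c)$. Suppose that Alice is active, and condition on $(s,f,\xi,Z_b^{kn})$. By the definition of an emulation, $V^n$ has law $T^n(\cdot|J^n)$ and is independent of $\ell$. So Alice selects $i$ with probability $\sigma r(J^n,v_{s,i})$. The probabilities that she selects some index, and that she selects a wrong index, are
\[
w=\sigma\sum_ir(J^n,v_{s,i}),\qquad w^-=\sigma\sum_{i\ne i_s}r(J^n,v_{s,i}).
\]
In this analysis, $\E$ averages over a uniform question, over $\xi\sim\mu$, and over $Z_b^{kn}$. By Lemma \ref{lem-code}(ii) and (iii),
\begin{equation}\label{eq-weights}
\pi w\ge\eta e^{n\beta}\ \text{ with probability }1-o(1),\qquad\pi\,\E w^-\le8d\,\eta e^{-n\beta}.
\end{equation}

Let $\tilde h(y)=h((1+y)/2)$ be the entropy of a sign with mean $y$, and let $\alpha=(1-\pi)\eta$. If Eve receives $z=\varnothing$, then $K$ is a uniform sign given her view. If she receives $z=(s,f)$ and $c=1$, the posterior odds of idle against active are $\alpha:\pi w$. In that case $K$ has conditional mean $yf(i_s)$, where
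\[
y=\frac12\cdot\frac{\pi w}{\alpha+\pi w}.
\]
If $c=0$, then $K=0$. Therefore
\begin{equation}\label{eq-HE}
H(K|O_E)=(1-\pi)(1-\eta)\log2+\E\big[(\alpha+\pi w)\tilde h(y)\big].
\end{equation}

The entropy $H(K|O_A)$ is at most the expected logarithmic loss of any prediction made by Alice. Let an idle Alice predict a uniform sign. Let an active Alice with $c=1$ predict a sign of mean $f(\hat\imath)/2$. Her expected loss is $\tilde h(1/2)$ if $f(\hat\imath)=f(i_s)$. Otherwise it is larger by $\frac12\log3<1$. Hence
\begin{equation}\label{eq-HA}
H(K|O_A)\le(1-\pi)\log2+\pi\,\E[w]\,\tilde h(1/2)+\pi\,\E w^-.
\end{equation}

The entropy of a mixture, minus the average entropy of its components, is the average relative entropy of the components from the mixture. Keeping only the term of the uniform component gives
\[
(\alpha+\pi w)\tilde h(y)-\alpha\log2-\pi w\,\tilde h(1/2)\ge-\frac\alpha2\log(1-y^2).
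\]
By (\ref{eq-weights}), $y\ge1/(2+2e^{-n\beta})$ with probability $1-o(1)$. Subtracting (\ref{eq-HA}) from (\ref{eq-HE}) now gives
\[
H(K|O_E)-H(K|O_A)\ge\eta(\kappa-o(1)),\qquad\text{where }\kappa=\tfrac12\log\tfrac43 .
\]
The $o(1)$ term does not depend on $\eta$. By Fact \ref{fact}, for all large $n$ and all $\eta$ with $\pi\le1/n$,
\begin{equation}\label{eq-ach}
C_{sk}(\F,\B)\ge(1-\epsilon)\frac{\eta\kappa}{kn}.
\end{equation}

\medskip
\noindent\textbf{Analysis of the pipe.}
It remains to verify the hypothesis of Theorem \ref{thm-conv}.

\begin{lemma}\label{lem-rhc}
If $n$ is large and $\eta$ is small enough (depending on $n$), then $\F$ satisfies (\ref{eq-rhc}) with
\[
\lambda=(1+\epsilon)\frac{\eta\kappa}{ng''}.
\]
\end{lemma}
\begin{IEEEproof}
The bit $c$ is fixed by the input, so we omit it. If $x$ is a question, then $z=x$. The left side of (\ref{eq-rhc}) is then $\log\E[b(Y_f)|X_f=x]$, and the claim follows from Jensen's inequality.

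Let $x=\varnothing$. Bob's output $(\xi,\ell)$ has law $\bar\mu$, the product of $\mu$ and the uniform law on signs. Condition (\ref{eq-rhc}) is unchanged by scaling $b$, so assume $\E_{\bar\mu}b=1$. Let $\nu=b\bar\mu$, and define
\[
\gamma_s(i)=\E_\nu[\ell\,\mathbf 1\{i_s=i\}],\qquad Q=\frac1d\sum_{s,i}\gamma_s(i)^2.
\]
Note that $\sum_i|\gamma_s(i)|\le1$ for each $s$.

\emph{Step 1: the left side of (\ref{eq-rhc}).}
We have $Gb(\varnothing)=1$ and $Gb(s,f)=1+u/2$, where $u=\sum_if(i)\gamma_s(i)\in[-1,1]$. For a uniform question, $u$ is symmetric and $\E u^2=Q$. Convexity in $u^2$ gives $-\frac12\log(1-u^2/4)\le\kappa u^2$. Thus
\begin{equation}\label{eq-step1}
-\E[\log Gb(Z_f)\,|\,X_f=\varnothing]=-\frac\eta2\,\E\log(1-u^2/4)\le\eta\kappa Q.
\end{equation}

\emph{Step 2: a bound on $Q$.}
Let $t=ng''+1$ and $\varphi(\xi)=\frac1d\sum_s\gamma_s(i_s)$. Then $\E_\nu[\ell\varphi]=Q$. The variational formula for relative entropy, together with $\cosh u\le1+\frac12u^2e^{|u|}$, gives
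\begin{equation}\label{eq-DV}
tQ\le D(\nu\|\bar\mu)+\log\E_\mu\cosh(t\varphi)\le D(\nu\|\bar\mu)+\frac{t^2}2\,\E_\mu\big[\varphi^2e^{t|\varphi|}\big].
\end{equation}
By convexity, $e^{ut/d}\le1+e^{t/d}u$ for $u\in[0,1]$. So, for each $s$,
\[
e^{t|\varphi|}\le e^{t/d}\prod_{s'\ne s}\big(1+e^{t/d}|\gamma_{s'}(i_{s'})|\big).
\]
Expand the product as a sum over sets $\Gamma\subseteq[d]\setminus\{s\}$. Apply Lemma \ref{lem-code}(i) to $\Gamma\cup\{s\}$, and use $\sum_i|\gamma_{s'}(i)|\le1$. For large $n$ we have $t\le ng'$, and we obtain, for every $i$,
\[
\E_\mu\big[\mathbf 1\{i_s=i\}e^{t|\varphi|}\big]\le\sum_{\Gamma}e^{-(ng'-t)(|\Gamma|+1)/d}\le2^de^{-(ng'-t)/d}.
\]
Since $\varphi^2\le\frac1d\sum_s\gamma_s(i_s)^2$, the last term of (\ref{eq-DV}) is at most $t^22^de^{-(ng'-t)/d}Q$. This is at most $Q$ once $n$ exceeds a threshold that does not depend on $b$. Hence
\begin{equation}\label{eq-step2}
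ng''Q\le D(\nu\|\bar\mu).
\end{equation}

\emph{Step 3: the right side of (\ref{eq-rhc}).}
Let $b_0$ be the reciprocal of the smallest positive probability of $\bar\mu$. It does not depend on $\eta$, and $b\le b_0$ on the support of $\bar\mu$. For $0<u\le b_0$,
\[
pu+1-p-u^p\ \ge\ p(1-p)\,b_0^{\,p-1}\,(u\log u-u+1).
\]
Indeed, both sides and their first derivatives vanish at $u=1$, and the second derivative of the left side is at least that of the right side. Put $u=b$, average under $\bar\mu$, and use $-\log v\ge1-v$. This gives
\begin{equation}\label{eq-step3}
-\frac1p\log\E_{\bar\mu}b^p\ge(1-p)\,b_0^{\,p-1}D(\nu\|\bar\mu).
\end{equation}
As $\eta\to0$ with $n$ fixed, $\lambda\to0$ and $(1-p)b_0^{\,p-1}/\lambda\to1$. For small $\eta$, the coefficient in (\ref{eq-step3}) is therefore at least $\lambda/(1+\epsilon)=\eta\kappa/(ng'')$. Together with (\ref{eq-step1}) and (\ref{eq-step2}), this proves (\ref{eq-rhc}).
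\end{IEEEproof}

Choose $n$ large, and then $\eta$ small. Lemma \ref{lem-rhc} and Theorem \ref{thm-conv} give $C_{sk}(\F,\N_R)\le\lambda R$ for all $R$. By (\ref{eq-ach}),
\[
C_{sk}(\F,\B)\ge\frac{1-\epsilon}{1+\epsilon}\cdot\frac{\lambda g''}{k}\ge\frac{(1-\epsilon)^2}{1+\epsilon}\,\lambda C^*.
\]
Since $\epsilon$ was arbitrary, part (b) follows. It shows that every $R<C^*$ fails the condition in the definition of $\mathrm{val}(\B)$. With part (a), this gives $\mathrm{val}(\B)=C^*$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm-conv}}
We first recall the standard tensorization argument (see \cite{Mo13}). For a fixed input sequence $x^n$, we claim that
\begin{equation}\label{eq-tensor}
\E[\log G^nb(Z^n)\,|\,x^n]\ge\frac1p\log\E[b(Y^n)^p\,|\,x^n].
\end{equation}
Let $b>0$, and let $b'(y_1,z_2^n)$ be the result of applying $G$ in coordinates $2,\dots,n$. Then
\begin{align*}
\E\log G^nb(Z^n)&\ge\E_{Z_2^n}\,\frac1p\log\E_{Y_1}b'(Y_1,Z_2^n)^p\\
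&\ge\frac1p\log\E_{Y_1}\exp\big(p\,\E_{Z_2^n}\log b'(Y_1,Z_2^n)\big)\ \ge\ \frac1p\log\E\,b(Y^n)^p .
\end{align*}
The three steps use (\ref{eq-rhc}), the convexity of the log-sum-exp function, and induction on $n$. Taking limits extends (\ref{eq-tensor}) to $b\ge0$.

Now take an $(R_{sk},\delta)$-secure protocol for $(\F,\N_R)$ with $\delta<1/2$, and write $n=n_f$. Let $\Omega$ be Alice's randomness. We may take it to be finite, as she has finitely many deterministic strategies. Let $\Pi$ consist of all of Bob's messages, and put $U=(\Pi,S)$. Alice's inputs $x^n$ and her output $\hat S$ are functions of $(\Omega,\Pi)$. Let $b_u(y^n)\in[0,1]$ be the probability that Bob's strategy produces $u$ when it is fed the sequence $y^n$. Because $\F$ has independent channels,
\begin{equation}\label{eq-P}
P(\omega,u,z^n)=P(\omega)\,P^n_{Z_f|X_f}(z^n|x^n)\,P(u|\omega),\qquad P(u|\omega)=\sum_{y^n}P^n_{Y_f|X_f}(y^n|x^n)\,b_u(y^n).
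\end{equation}
Suppose that the same protocol is run with Bob's outputs generated from Eve's through $G$. The resulting law is
\[
\tilde P(\omega,u,z^n)=P(\omega)\,P^n_{Z_f|X_f}(z^n|x^n)\,G^nb_u(z^n).
\]
The last factor does not involve $\omega$, and the other factors do not involve the key. So $\Omega\mk(\Pi,Z^n)\mk S$ holds under $\tilde P$. A conditional mutual information is at most the relative entropy to any law under which it vanishes. Thus, under $P$,
\[
I(\Omega;S|\Pi,Z^n)\le D(P\|\tilde P)=\E\log\frac{P(U|\Omega)}{G^nb_U(Z^n)}.
\]
By (\ref{eq-P}), given $(\omega,u)$ the sequence $x^n$ is fixed and $Z^n$ has law $P^n_{Z_f|X_f}(\cdot|x^n)$. So (\ref{eq-tensor}) applies to $b_u$, although the inputs were chosen adaptively. Since $b_u^p\ge b_u$, it gives
\[
\E[\log G^nb_u(Z^n)\,|\,\omega,u]\ge(1+\lambda)\log P(u|\omega).
\]
Therefore
\[
I(\Omega;S|\Pi,Z^n)\le\lambda H(U|\Omega)\le\lambda\big(n_bR+H(S|\hat S)\big).
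\]
Eve's view is $(\Pi,Z^n)$, and $H(S|\Omega,\Pi,Z^n)\le H(S|\hat S)$. By Definition \ref{def-secure} and Fano's inequality,
\[
(1-\delta)\log|\mathcal S|\le\lambda Rn_b+(1+\lambda)\big(h(\delta)+\delta\log|\mathcal S|\big).
\]
As $|\mathcal S|\ge2$, we have $h(\delta)\le2h(\delta)\log|\mathcal S|$. Collect the multiples of $\log|\mathcal S|$, divide by $n_f+n_b$, and let $\delta\to0$. This gives $R_{sk}\le\lambda R$. \hfill$\blacksquare$

\subsection{Proofs of the corollaries}
\emph{Corollary \ref{cor-ratio}.} We noted above that $\Cm>0$. Theorem \ref{thm-main}(a) and (\ref{eq-scale}) give $C_{sk}(\F,\B)\le(C^*/\Cm)\,C_{sk}(\F,\N_{\Cm})$ for all $\F$. For the DMBC of Theorem \ref{thm-main}(b), this shows that the denominator is positive, and that theorem makes the ratio at least $(1-\epsilon)C^*/\Cm$. Both claims follow.

\emph{Corollary \ref{cor-indep}.} Suppose first that $Y_b$ does not determine $\bar X_b$. We have $I(X_b;Y_b)=H(\bar X_b)-H(\bar X_b|Y_b)$. This could equal $\log m$ only if $\bar X_b$ were uniform and the distinct rows had disjoint supports. Hence $\Cm<\log m$. Let $\B'$ be the fully tapped DMBC with the same channel to Alice. Since $\B$ has independent channels, Eve can generate her output in $\B$ from her output in $\B'$, with the correct joint law. So $C_{sk}(\F,\B)\ge C_{sk}(\F,\B')$ for all $\F$, and $\B$ has secrecy potential by Corollary \ref{cor-ratio}.

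Next suppose that $Y_b$ determines $\bar X_b$ and $Z_b$ does not. Then two inputs with different rows can produce the same output at Eve. A uniform choice between them gives $I(X_b;Y_b)=\log2>I(X_b;Z_b)$, so $\B$ has positive secrecy capacity \cite{Cs78}. Let $\F$ have constant outputs. Then $C_{sk}(\F,\B)>0$. On the other hand, (\ref{eq-rhc}) holds for every $\lambda>0$, so $C_{sk}(\F,\N_{\Cm})=0$.

Finally, suppose that both outputs determine $\bar X_b$. Then $\B$ is reversely degraded, with $\bar Z_b=\bar X_b$ and $C^*=\log m=\Cm$. By Theorem \ref{thm-main}(a), it has no secrecy potential.

\emph{Corollary \ref{cor-iid}.} Take $\F$ and $\lambda$ from Theorem \ref{thm-main}(b). The pair $(\F,\B)$ is an sd-2DMBC. Both DMBCs are degraded in favor of Eve, so the terms $[\,\cdot\,]_+$ in $L'_A$ and $L'_B$ vanish. Since $Z_b=X_b$, we get $L'_B=0$. In (\ref{eq-LA}) we have $I(V_f;X_f|Z_f)=I(V_f;X_f)-I(V_f;Z_f)$, because $\F$ has independent channels. The constraint there implies $n_fI(V_f;Y_f|X_f)<n_b\Cm$. By Fact \ref{fact},
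\[
L'_A\le C_{sk}(\F,\N_{\Cm})\le\lambda\Cm.
\]
The claim follows from $C_{sk}(\F,\B)\ge(1-\epsilon)\lambda\log m$. \hfill$\blacksquare$

\section{Conclusion}\label{sec-conc}
We measured the secrecy potential of a backward DMBC by the rate of the public pipe needed to replace it next to every forward DMBC. For reversely degraded DMBCs that are fully tapped or of full rank, this rate is the capacity of the channel to Eve's merged output. It does not depend on how much further noise Alice suffers. Among DMBCs with independent channels and positive main capacity, only the essentially noiseless public ones lack secrecy potential.

Two questions remain open. The first is the value of a reversely degraded DMBC that satisfies neither hypothesis; it is at most $C^*$ and can be smaller. The second is how much of the gain $C^*/\Cm$ survives when the key rate must stay above a fixed positive level.

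\end{document}
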